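# Labels, Connectivity, and Computation: A Sharp Threshold for Efficient Learning From Sufficient Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficient label records only whether two examples share a class. Such labels are known to determine an optimal classifier up to a head that a few full labels can fit. We show that whether this remains true in polynomial time depends on the connectivity of the graph of compared pairs. Assuming that learning parity with low noise is hard, we construct a noiseless, balanced binary task on uniform inputs that can be learned exactly and efficiently from $m$ full labels. Yet its sufficient labels are pseudorandom on every polynomial-size graph whose components have at most $m^{1-\varepsilon}$ vertices. The exponent is optimal, because a component with $m$ vertices can replace $m$ full labels on every binary task. For randomly sampled pairs, this gives a sharp threshold at average degree one. For an even number $c$ of classes, it places the threshold between $c/2$ and $c$. It also quantifies the strength of sufficient labels as encryption: on our task, one random pairing of a dataset hides each label, whereas two reveal them all.

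## 1. Introduction

Suppose a binary classifier can be trained in polynomial time from $m$ fully-labeled examples. An annotator offers instead to say, for as many pairs of examples as we like, whether the two members belong to the same class. Which pairs must we ask about for training to remain feasible?

Duan, Chang, and Príncipe (2023) call these answers *sufficient labels*. They prove that, in a realizable setting, independent pairs determine the optimal hidden layers and reduce the need for full labels. Their theory assumes that the training objective can be minimized. It does not account for the cost of doing so.

Their paper also chooses pairs in several different ways. The theory uses disjoint pairs. The experiments use random pairs from a fixed pool, or all pairs within each batch. The discussion of privacy ranges from a perfect matching to a complete graph, and leaves a quantitative study open. We show that these choices can separate easy learning problems from intractable ones, and we locate the boundary.

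Within a connected set of compared examples, sufficient labels determine all binary labels up to one sign. One might expect the loss of that sign to be harmless once the sets are moderately large. We show that it can prevent efficient learning altogether, until a single set is almost large enough to train on by itself.

**Contributions**

Under a standard assumption on learning parity with noise (LPN), we prove the following.

1. There is a task that is efficiently learnable from $m$ full labels, on which no efficient learner beats guessing if the compared sets have size at most $m^{1-\varepsilon}$. This holds with any polynomial number of sufficient labels and $m^{1-\varepsilon}$ additional fully-labeled examples. The exponent cannot be improved.
2. For uniformly random pairs from a pool of $N$ examples, sufficient labels replace full labels on all binary tasks above $N/2$ pairs, and fail to do so below it. With an even number of classes, we determine the corresponding threshold within a factor of two.
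3. On the same task, releasing the sufficient labels of one random pairing is computationally secure. Releasing those of two is not.

The main technical step is a reduction from LPN that hides one sign shared by an unbounded number of examples.

**Paper Structure**

Section 2 gives the construction and the main theorems. Section 3 treats random pairs and multiple classes, and Section 4 treats encryption. We review earlier work in Section 5 and conclude in Section 6. Proofs are in the appendices.

## 2. The Limits of Efficient Learning From Sufficient Labels

### 2.1 Notations and Settings

#### 2.1.1 Some Notations

For a binary vector $u$, we write $|u|$ for its Hamming weight. The all-ones vector is $\mathbf 1$. The sufficient label of a pair is $T(y,y')=\mathbb 1(y=y')$.

Our tasks are indexed by an integer $m$ tending to infinity. A procedure is *efficient* if it is a randomized circuit of size $\mathrm{poly}(m)$. A quantity is *negligible* if it is $m^{-\omega(1)}$. A learner may output any circuit as its classifier, so our lower bounds do not depend on the architecture.

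#### 2.1.2 Data

Let $(X_i,Y_i)_{i=1}^N$ be i.i.d. examples.

**Definition (Design).** A *design* is a graph $G$ on $\{1,\dots,N\}$ together with a set $S$ of vertices, both chosen independently of the examples. The learner receives the design, all inputs, the label $T(Y_i,Y_j)$ of each edge $ij$, and the full label $Y_i$ of each $i\in S$.

**Definition (Width).** The *width* of a design is the size of the largest connected component of $G$ after all vertices of $S$ have been joined to one another.

The setting analyzed by Duan et al. has $n_1$ disjoint pairs and $n_2$ separate fully-labeled examples. Its width is $\max(2,n_2)$.

#### 2.1.3 The Hardness Assumption

A *word* is a vector $x=(a,b)\in\mathbb F_2^n\times\mathbb F_2$. We call $a$ its *address*. Given a secret $s\in\mathbb F_2^n$, its *hidden bit* is
$$\chi_s(x)=\langle a,s\rangle+b .$$
The map $\chi_s$ is linear, and the word $o=(0,1)$ always has hidden bit $1$. An *LPN word* has a uniform address and an independent hidden bit that equals $1$ with probability $\delta=n^{-3/4}$.

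**Assumption (LPN).** For every integer $\alpha\ge1$ and all large $n$, no circuit of size $n^\alpha$ distinguishes $n^\alpha$ independent LPN words with a common uniform secret from $n^\alpha$ uniform words with advantage more than $n^{-\alpha}$.

This is polynomial hardness of LPN (Blum et al., 1993) with inverse-polynomial noise, a type of assumption used since Alekhnovich (2003). The best known attacks take time $\exp(\Omega(n^{1/4}))$.

### 2.2 How to Build the Task

**Parameters.** Let $n$ range over the integers for which $w=n+1$ is a power of two. Let $\alpha(n)$ be the largest $\alpha\le n$ for which the bound in the assumption holds at $n$. Then $\alpha(n)\to\infty$. For an integer $q$, put
$$t=q^2,\qquad D=2^t,\qquad K=tD .$$
Take the largest $q$ with $K\le\min\{\alpha(n),(\log n)^{1/3}\}$, so that $q\to\infty$. Define
$$B=(2w)^D,\qquad k=B^q,\qquad p=B^{-(q+1)},\qquad m=16B^{q+2},$$
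$$\ell=\log_2(2B),\qquad L=2K^2+1,\qquad J=2^K-1 .$$
These choices give
$$n=m^{o(1)},\qquad k=m^{1-o(1)},\qquad m=n^{o(K)},\qquad 2^L=n^{o(1)}. \tag{1}$$
In particular, $n^{-K/2}$ is negligible, and every efficient procedure has negligible advantage against LPN.

**Inputs.** Let $\mathcal H$ be the set of $J\times J$ matrices over $\mathbb F_2$ with ones immediately below the diagonal and zeros further down. The entries on and above the diagonal are called *free*. The input $X$ is uniform on $\{0,1\}^m$ and has four parts.

1. A *flag field* of $\log_2(1/p)$ bits. The example is *flagged* if they are all zero.
2. $D$ *check words*, whose hidden bits form a vector $e\in\mathbb F_2^D$.
3. *Code words*, which describe $\ell$ matrices in $\mathcal H$. Each free entry has its own block of $L$ words and equals the majority of their hidden bits. The $\ell$ determinants are the binary digits of an integer $R\in\{0,\dots,2B-1\}$.
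4. Padding, which is ignored. The first three parts occupy only $n^{1+o(1)}$ bits.

**Labels.** Define a function of mean zero on $\mathbb F_2^D$ by
$$g(\mathbf 1)=-\Big(1-\frac1B\Big),\qquad g(e)=\frac{1-1/B}{2^D-1}\quad(e\ne\mathbf 1).$$
The label $Y=f_s(X)\in\{\pm1\}$ equals $+1$ exactly when
$$R<\begin{cases}B\,(1+g(e))&\text{if the example is flagged,}\\ B&\text{otherwise.}\end{cases}$$
The thresholds are integers because $B$ is a power of $2^D$. The function $f_s$ has a circuit, and hence a ReLU network, of size $\mathrm{poly}(n)$.

Majorities and determinants are balanced (see Lemma 8), so $R$ is uniform and independent of the flag field and of $e$. Thus $Y$ is a uniform sign independent of the flag field. For a flagged example,
$$\Pr(e=v\mid Y=y)=2^{-D}\,(1+y\,g(v)). \tag{2}$$

### 2.3 Overview of Theoretical Results

We establish two claims about this task.

1. (Section 2.4) It is easy to learn from any design of width at least $m$. With unlimited computation, a few disjoint pairs are enough.
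2. (Section 2.5) It is hard to learn from every polynomial-size design of width at most $m^{1-\varepsilon}$.

### 2.4 Wide Designs Are as Good as Full Labels

**Theorem 1.** *For every secret $s$, the following hold.*

*(a) An algorithm running in time $\mathrm{poly}(m)$ recovers $s$ from $m$ fully-labeled examples with probability $1-o(1)$.*

*(b) Given $n+j$ disjoint sufficiently-labeled pairs and one fully-labeled example, the two-step algorithm of Duan et al., with hidden modules $\{f_{s'}:s'\in\mathbb F_2^n\}$, returns $f_s$ with probability at least $1-2^{-j}$.*

By part (b), the labels of this task are sufficient in a strong sense. Identifying $s$ requires about $n$ bits, and about $n$ pairs do it.

Part (a) extends to every design of width at least $m$, at the price of at most one more full label. Indeed, a known label propagates along edges to its whole component. Since the design is independent of the data, this produces $m$ i.i.d. fully-labeled examples. The argument works for every binary task and every learning algorithm.

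### 2.5 Narrow Designs Are No Better Than No Labels

Call the data *null* if they are generated with uniform inputs and with i.i.d. uniform labels that are independent of the inputs.

**Theorem 2.** *Assume LPN and let $s$ be uniform. Consider any sequence of designs with $N\le\mathrm{poly}(m)$ and width at most $k=m^{1-o(1)}$.*

*(a) If $S=\emptyset$, every efficient procedure has negligible advantage in distinguishing the data of $f_s$ from null data.*

*(b) For any $S$, the classifier $\hat f$ output by any efficient learner satisfies*
$$\mathbb E\,\Pr_X\big(\hat f(X)\ne f_s(X)\big)\ \ge\ \tfrac12-m^{-\omega(1)} .$$

For fixed $\varepsilon>0$, the theorem covers width $m^{1-\varepsilon}$. By Section 2.4, no binary task learnable from $m$ full labels can remain hard at width $m$ once one full label is supplied in the largest component. The exponent is therefore optimal.

In the setting of Duan et al., an efficient learner needs $n_2\ge m^{1-o(1)}$ for every polynomial $n_1$, while $n_2=m$ is enough with $n_1=0$. So sufficient labels save at most a factor $m^{o(1)}$ in full labels. With unlimited computation, they save all but one.

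#### 2.5.1 Interpretations: Why One Missing Sign Matters

Say that a flagged example has a *violation* if $e=\mathbf 1$. By Eq. (2), a positive label makes a violation $B$ times less likely. Each flagged positive example therefore gives an almost noiseless equation of degree $D$ in the secret, and linear algebra solves these equations.

Sufficient labels split a component into two groups without saying which is positive. A pattern of violations is then unlikely only if it meets both groups. Its probability is reduced by about $B^{-h}$, where $h$ is the smaller of the two counts.

To simulate such data from LPN, we must ensure that LPN noise does not create unlikely patterns too often. Creating a violation takes at most $D$ noise bits, and $\delta^D\gg1/B$. This is why the simulation cannot supply full labels. We show, however, that in suitable coordinates each unit increase in $h$ takes $3D/2$ noise bits, and $\delta^{3D/2}\ll1/B$. These coordinates make a new violation disturb all the existing ones, through a Hadamard code.

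This handles $t\to\infty$ flagged examples per component. Flags are rare enough that a component of size $k$ contains more than $t$ of them only with negligible probability.

## 3. Random Pairs and More Classes

Duan et al. describe drawing pairs at random from a fixed pool. We analyze uniform sampling, without the rebalancing of same-class pairs that their experiments also use.

**Corollary 3.** *Assume LPN. Fix $d,\varepsilon>0$ and an even $c\ge2$. Let $N/m\to\infty$ and $N\le\mathrm{poly}(m)$. Let $G$ be a uniform graph with $\lfloor dN/2\rfloor$ edges. Let $S$ be an independent uniform set whose size tends to infinity and is at most $m^{1-\varepsilon}$.*

*(a) Suppose $d<c/2$. There is a task with $c$ equally likely classes, exactly and efficiently learnable from $m$ full labels, on which every efficient learner using this design has expected error at least $1/2-o(1)$.*

*(b) Suppose $d>c$, or $c=2$ and $d>1$. On every task with $c$ equally likely classes, one can efficiently extract $m$ i.i.d. fully-labeled examples from the data with probability $1-o(1)$. For $c=2$ the class probabilities may be arbitrary.*

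For two classes the bounds meet. On our task, $0.49N$ random pairs leave every efficient learner at chance, and $0.51N$ pairs allow zero error.

## 4. Encryption Strength

Duan et al. propose to protect a dataset by pairing its records at random and releasing the sufficient labels. More generally, let a *pass* split the records uniformly at random into batches of even size $b$, where $b$ divides $N$, and release all sufficient labels within each batch. Random pairing is a pass with $b=2$. Each epoch of their "online" training is a pass with $b=128$.

**Corollary 4.** *Assume LPN. Consider $f_s$ with uniform $s$, no full labels, and $N\le\mathrm{poly}(m)$.*

*(a) Suppose the design has width at most $m^{1-\varepsilon}$, as one pass with $b\le m^{1-\varepsilon}$ does. Then an efficient adversary has negligible advantage in predicting any given $Y_i$. The same holds for $Y_iY_j$ when $i$ and $j$ lie in different components.*

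*(b) If $N/m\to\infty$, an efficient adversary who sees two independent passes recovers every label with probability $1-o(1)$, even when $b=2$.*

Thus the protection can be cryptographically strong, but it does not survive a second release. On this task, the release that protects the labels also prevents efficient training.

## 5. Related Work

### 5.1 Learning From Weaker Labels

**Pairwise similarities.** The closest results are the positive ones of Duan et al. (2023), Bao et al. (2022), and Zhang and Yan (2007). Bao et al. express the error of a classifier, up to a sign, as a function of its error on pairs, and derive excess risk bounds. We use their identity in the proof of Theorem 2(b). These results concern risk minimizers and are consistent with ours. We know of no earlier computational lower bound in terms of the graph of sufficient labels.

**Other aggregate labels.** Fish and Reyzin (2017) and Guruswami and Saket (2024) prove hardness results for learning from label proportions. Fotakis et al. (2021) show that statistical query algorithms can be simulated from sufficiently informative coarse labels. Chen et al. (2026) study a graph of possible matches between inputs and labels, and determine statistical rates from a spectral quantity of that graph. Our obstruction is computational, and persists when only one label bit in every $m^{1-o(1)}$ is withheld.

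**Sufficient statistics.** Bresler et al. (2014) and Montanari (2015) show that reducing a sample to a sufficient statistic can make estimation intractable in graphical models. Theorem 2 is a counterpart for sufficient labels, in which all inputs remain visible.

### 5.2 Cryptographic Tools

The learner in Theorem 1(a) uses the linearization method of Arora and Ge (2011). Adding an affine function of the secret to LPN noise is an idea of Applebaum et al. (2009). Golowich et al. (2024) combine it with a perturbation argument to simulate batches of dependent noise that is close to uniform. Lemma 5 follows that approach at low noise, where it can handle very large likelihood ratios.

Lemma 8 is the randomized encoding of Ishai and Kushilevitz (2002); see also Applebaum et al. (2006). Our majority layer plays the role of rounding in Banerjee et al. (2012), and predicates of parities were proposed as weak pseudorandom functions by Akavia et al. (2014). Placing the information needed for efficient learning on a small part of the domain is a familiar device (Decatur et al., 1999; Blanc et al., 2025). The step specific to sufficient labels is Lemma 6.

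## 6. Conclusion

Under LPN, sufficient labels can replace $m$ full labels on all efficiently learnable binary tasks only if the design has width $m^{1-o(1)}$. Width $m$ is enough. For random pairs, the transition occurs when the giant component appears.

Our task is a worst-case construction and does not predict behavior on image data. Its efficient learner relies on uniform inputs. The lower bound also needs the design to be independent of the inputs, since a designer who saw the flags could connect the flagged examples. Input-dependent designs remain open, as does the factor of two in Corollary 3 for $c>2$.

## Appendix A. Proof of Theorem 1

**Part (a).** The number of flagged positive examples is binomial with mean $mp/2=8B$. By the Chernoff bound, it is at least $4B$ except with probability $e^{-B}$. Keep the first $4B$ of them.

Define the multilinear form
$$Q_s(x_1,\dots,x_D)=\prod_{j=1}^D\chi_s(x_j),$$
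and call a tuple of check words *clean* if $Q_s$ vanishes on it. By Eq. (2), each kept tuple fails to be clean with probability $2^{-D}/B$. So all are clean except with probability $2^{2-D}$. Given this event, they are independent and uniform among clean tuples.

The learner finds all multilinear forms that vanish on the kept tuples. This is a linear system in $w^D\le m$ unknowns. We show that, with high probability, its only solutions are $0$ and $Q_s$.

Let $Q\notin\{0,Q_s\}$. Choose a basis of $\mathbb F_2^w$ consisting of $o$ and a basis of $\ker\chi_s$. A form that vanishes on all basis tuples other than $(o,\dots,o)$ is $0$ or $Q_s$. Hence, for some $j$, the restriction of $Q$ to the tuples with $x_j\in\ker\chi_s$ is nonzero.

A nonzero $D$-linear form over $\mathbb F_2$ is nonzero on at least a $2^{-D}$ fraction of its domain, by induction on $D$. The tuples with $x_j\in\ker\chi_s$ are clean and make up half of all tuples. So $Q$ is nonzero on at least a $2^{-D-1}$ fraction of the clean tuples. It solves the system with probability at most
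$$\exp(-4B\cdot2^{-D-1})=\exp(-2w^D).$$
A union bound over the $2^{w^D}$ forms proves the claim. Finally, $Q_s(x,o,\dots,o)=\chi_s(x)$ reveals $s$.

**Part (b).** Use the identity feature map on $\{\pm1\}$. Step 1 of Duan et al. minimizes the sum over pairs of
$$(-1)^{T+1}\big(f_{s'}(x)-f_{s'}(x')\big)^2 .$$
Each term is minimized exactly when $f_{s'}$ reproduces the label $T$ of that pair. The true $f_s$ minimizes all terms at once.

For $s'\ne s$, the linear forms $\chi_s$ and $\chi_{s'}$ are linearly independent. So the hidden bits of a uniform input under the two secrets are independent. Given the flag field, $f_s(X)$ and $f_{s'}(X)$ are therefore independent uniform signs. Thus $f_{s'}$ reproduces each pair's label with probability $1/2$, independently across pairs. By a union bound, $f_s$ is the unique minimizer except with probability $2^n2^{-(n+j)}$.

Step 2 minimizes $-y\lambda f_s(x)=-\lambda$ over head weights $|\lambda|\le1$, and returns $\lambda=1$. ∎

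## Appendix B. Proof of Theorem 2

Throughout, $n$ is sufficiently large.

### B.1 Simulating Smooth Distributions

Call a distribution $\mu$ on $\mathbb F_2^\kappa$ *smooth* if for every $u$ there is an invertible matrix $M_u$ such that
$$\mu(u+M_u\xi)\ \ge\ n^{-0.7|\xi|}\,\mu(u)\qquad\text{for all }\xi\in\mathbb F_2^\kappa .$$

**Lemma 5.** *Let $\mu$ be smooth and $\kappa\le L$. There is a randomized map from $\kappa$ words to $\kappa$ words, not depending on $s$, with two properties. On LPN words, the output hidden bits have law $\mu$, and the output addresses are jointly uniform and independent of them. On uniform words, the output is uniform.*

*Proof.* Let $\xi$ have independent Bernoulli$(\delta)$ coordinates, and put $\tau=\delta/(1-\delta)\le2n^{-3/4}$. The transition matrix of $u\mapsto u+M_u\xi$ is $P=(1-\delta)^\kappa(\mathrm{Id}+W)$, where
$$W(u,u)=0,\qquad W(u,v)=\tau^{|M_u^{-1}(u+v)|}\quad(v\ne u).$$
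Since $\tau n^{0.7}\le2n^{-0.05}<1$, smoothness gives $\mu(u)W(u,v)\le2n^{-0.05}\mu(v)$. Summing over $u$ and using Eq. (1), we obtain $\mu W\le\mu/2$ entrywise. Hence
$$\pi=(1-\delta)^{-\kappa}\sum_{j\ge0}(-1)^j\mu W^j$$
converges. It is nonnegative because $\sum_{j\ge1}\mu W^j\le\mu$. It satisfies $\pi P=\mu$, and it has total mass one because $P$ is stochastic.

Given words $z_1,\dots,z_\kappa$, draw $u\sim\pi$ and output
$$x_i=u_i\,o+\sum_j(M_u)_{ij}\,z_j .$$
On LPN words, the hidden bits are $u+M_u\xi$, which has law $\mu$. Given $u$ and $\xi$, the addresses are an invertible image of uniform addresses, so they are uniform. Invertibility also gives the second property. ∎

### B.2 Hiding the Sign of a Component

Consider $t'\le t$ flagged examples with labels $\sigma y_1,\dots,\sigma y_{t'}$, where $y$ is known and $\sigma$ is a uniform sign. By Eq. (2), their hidden check bits $e=(e_1,\dots,e_{t'})$ have law
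$$\mu_y(e)=2^{-Dt'}\cdot\frac12\sum_{\sigma=\pm1}\ \prod_{i=1}^{t'}\big(1+\sigma y_i\,g(e_i)\big).$$

**Lemma 6.** *Every $\mu_y$ is smooth.*

*Proof.* Let $V(e)=\{i:e_i=\mathbf 1\}$ and
$$h(e)=\min_{\sigma=\pm1}\big|\{i\in V(e):y_i=\sigma\}\big| .$$
The factor $1+\sigma y_ig(e_i)$ equals $1/B$ if $i\in V(e)$ and $y_i=\sigma$. Otherwise it lies in $[1/2,2]$. Therefore
$$2^{-t-1}B^{-h(e)}\ \le\ 2^{Dt'}\mu_y(e)\ \le\ 2^{t}B^{-h(e)} . \tag{3}$$

Fix $u$ and write $\xi=(\xi_1,\dots,\xi_{t'})$ with $\xi_i\in\mathbb F_2^D$. For $i\notin V(u)$, the vector $u_i+\mathbf 1$ is nonzero, so we can choose an invertible matrix $A_i$ with $A_i\mathbf 1=u_i+\mathbf 1$.

Define $\eta\in\mathbb F_2^t$ by letting $\eta_i$ be the first bit of $\xi_i$ for $i\in\{1,\dots,t'\}\setminus V(u)$, and zero for all other $i$. Its Hadamard encoding is $\mathrm{Had}(\eta)=(\langle\eta,z\rangle)_{z\in\mathbb F_2^t}\in\mathbb F_2^D$. This has weight $D/2$ whenever $\eta\ne0$. Define $v=u+M_u\xi$ by
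$$v_i=\begin{cases}u_i+A_i\xi_i,&i\notin V(u),\\ u_i+\xi_i+\mathrm{Had}(\eta),&i\in V(u).\end{cases}$$
The map $M_u$ is linear. It is invertible, since one can recover first the $\xi_i$ with $i\notin V(u)$, then $\eta$, and then the remaining $\xi_i$.

Put $\Delta=h(v)-h(u)$. We claim that
$$|\xi|\ \ge\ \tfrac32D\,\Delta . \tag{4}$$
Let $j_{\rm new}=|V(v)\setminus V(u)|$ and $j_{\rm old}=|V(v)\cap V(u)|$. From the definition of $h$,
$$\Delta\le j_{\rm new},\qquad 2\Delta\le2h(v)\le j_{\rm new}+j_{\rm old}.$$
If $j_{\rm new}=0$, then $\Delta\le0$ and Eq. (4) holds. Otherwise, each index in $V(v)\setminus V(u)$ has $\xi_i=\mathbf 1$, so $\eta\neq0$. Each index in $V(v)\cap V(u)$ then has $\xi_i=\mathrm{Had}(\eta)$, which has weight $D/2$. Thus
$$|\xi|\ \ge\ Dj_{\rm new}+\tfrac D2\,j_{\rm old}=\tfrac D2\big(j_{\rm new}+(j_{\rm new}+j_{\rm old})\big)\ \ge\ \tfrac32D\,\Delta .$$

For $\xi\ne0$, Eqs. (3) and (4) give
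$$\frac{\mu_y(v)}{\mu_y(u)}\ \ge\ 2^{-2t-1}B^{-\Delta}\ \ge\ 2^{-2t-1}(2w)^{-2|\xi|/3}\ \ge\ n^{-0.7|\xi|},$$
because $2^{2t+1}=n^{o(1)}$. The case $\xi=0$ is trivial. ∎

### B.3 Encoding Values That the Simulator Does Not Know

Let $\Omega=\{u\in\mathbb F_2^L:|u|\le K^2\}$ be the set of strings with majority $0$. Let $\nu$ be the distribution proportional to $1$ on $\Omega$ and to $n^{-K/2}$ elsewhere. Its total variation distance from the uniform distribution on $\Omega$ is at most $n^{-K/2}$.

**Lemma 7.** *The distribution $\nu$ is smooth.*

*Proof.* The required inequality holds for any matrix if $u\notin\Omega$ or $|\xi|>K$. It remains to find, for each $u\in\Omega$, an invertible $M_u$ with $u+M_u\xi\in\Omega$ whenever $|\xi|\le K$. If $|u|\le K^2-K$, take the identity.

Otherwise, let $O$ be the support of $u$. For each $i\notin O$, choose a vector $\gamma_i$ supported in $O$, so that every nonempty sum of at most $K$ of these vectors has weight at least $K$. A greedy choice succeeds. At each step we must avoid the sums of fewer than $K$ earlier vectors and a vector of weight less than $K$. The number of such sums is at most
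$$(L+1)^{2K}<2^{K^2-K}<2^{|O|}.$$

Set $M_u\xi=\xi+\sum_{i\notin O}\xi_i\gamma_i$. This map is its own inverse. Let $|\xi|\le K$, and suppose $\xi$ has $j$ ones outside $O$. Then adding $M_u\xi$ turns exactly $j$ zeros of $u$ into ones. If $j\ge1$, it also turns at least $K-(|\xi|-j)\ge j$ ones into zeros. In either case the weight does not increase. ∎

**Lemma 8** (Ishai and Kushilevitz, 2002). *Half of the matrices in $\mathcal H$ have each determinant. Moreover:*

*(i) For every $F:\mathbb F_2^\kappa\to\mathbb F_2$ with $\kappa\le K$, there is a matrix $H_F(v)\in\mathcal H$ whose entries are affine in $v$ and whose determinant is $F(v)$. It can be built from the truth table of $F$ in time $2^{O(K)}$.*

*(ii) Let $H\in\mathcal H$, and let $U,U'$ be independent uniform upper triangular matrices with unit diagonal. Then $UHU'$ is uniform among the matrices in $\mathcal H$ with determinant $\det H$.*

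*Proof.* The leading principal minors satisfy $\Lambda_0=1$ and $\Lambda_j=\sum_{i\le j}H_{ij}\Lambda_{i-1}$. So $\det H$ is the sum of the weights of all paths from $0$ to $J$, where edge $(i-1)\to j$ has weight $H_{ij}$ and weights multiply along a path. Flipping $H_{1J}$ flips the determinant, which proves balance.

For (i), add dummy variables so that $\kappa=K$, and set them to zero at the end. Identify the nodes $0,\dots,J-1$ with the binary strings of length less than $K$, in order of length. Join a string $z$ of length $j<K-1$ to $z0$ with weight $1+v_{j+1}$, and to $z1$ with weight $v_{j+1}$. Join a string $z$ of length $K-1$ to node $J$ with weight $F(z,v_K)$, which is affine in $v_K$. The path sum is $F(v)$.

For (ii), the pairs $(U,U')$ define a group of transformations of $\mathcal H$ that preserve the determinant. Adding lower rows to higher rows clears the free entries of the first $J-1$ columns. Adding those columns to the last clears all of its entries except the top one, which must then equal $\det H$. So the orbits are exactly the two determinant classes. A uniform group element sends $H$ to a uniform point of its orbit. ∎

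### B.4 Proof of Part (a)

Given $s$, different components are independent. The true data on a component $C$ can be generated in the following order.

1. Draw uniform flag fields and padding, and a uniform $y\in\{\pm1\}^C$. The labels will be $\sigma y$ for a uniform sign $\sigma$, so the sufficient labels are $T(y_i,y_j)$. Let $I$ be the set of flagged examples.
2. Draw the hidden check bits $e=(e_i)_{i\in I}$ from $\mu_{y_I}$. Draw those of the unflagged examples uniformly.
3. Draw $\sigma$ with probability proportional to $\prod_{i\in I}(1+\sigma y_ig(e_i))$. Then draw each $R_i$ independently and uniformly among the values that give label $\sigma y_i$.
4. For each digit of each $R_i$, draw a uniform matrix in $\mathcal H$ with that determinant.
5. For each free entry, draw a uniform block of hidden bits with that majority.

All addresses are uniform and independent of these variables.

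We build a simulator that receives a supply of words, either LPN or uniform, and does not know $s$. It uses fresh words in every call to Lemma 5, and treats each component as follows.

*Step 1.* It performs Step 1 itself. If $|I|>t$, it fills the component with uniform words and moves on. Since $|C|\le k$, this happens with probability at most $(kp)^t=B^{-q^2}=k^{-q}$.

*Step 2.* It applies Lemmas 5 and 6 to obtain the check words $x_1,\dots,x_\kappa$ of the flagged examples, where $\kappa=D|I|\le K$. It draws the other check words uniformly. It does not know the resulting vector $e$.

*Step 3.* For every $v\in\mathbb F_2^\kappa$, it runs Step 3 with $v$ in place of $e$, and records the result $(R_i(v))_{i\in C}$ in a table.

*Step 4.* Each digit of each $R_i(v)$ is now a known function $F(v)$. For each such function, it forms $UH_F(v)U'$ with fresh $U,U'$. Every free entry of this matrix is a known affine function $\beta(v)=\beta_0+\sum_j\beta_jv_j$.

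*Step 5.* For each such entry, it forms the word $x_\beta=\beta_0o+\sum_j\beta_jx_j$. It applies Lemmas 5 and 7 to obtain $L$ further words, adds $x_\beta$ to each, and outputs them as the block of that entry.

**Suppose the supply consists of LPN words.** Then $e$ has law $\mu_{y_I}$. Given Step 1, the table is independent of $e$, so $(R_i(e))_{i\in C}$ has the correct conditional law. By Lemma 8, so do the matrices evaluated at $v=e$.

The word $x_\beta$ has hidden bit $\beta(e)$. Adding it to a block complements the block's hidden bits exactly when $\beta(e)=1$. Complementation is a bijection between $\Omega$ and its complement. If $\nu$ were exactly uniform on $\Omega$, Step 5 would therefore have the correct law. The addresses in each block are fresh uniform vectors shifted by a combination of earlier addresses. They remain jointly uniform and independent of all earlier addresses and all hidden bits.

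The total variation distance from the true data is thus at most
$$Nk^{-q}+N\ell J^2n^{-K/2},$$
which is negligible by Eq. (1) and $q\to\infty$.

**Suppose the supply is uniform.** Given Step 1, the check words are uniform. Each later block is uniform given everything before it. So the inputs are uniform and independent of $y$, and the output is null data.

The simulator is efficient, because its tables have $2^{O(L)}=n^{o(1)}$ rows. We hard-wire the matrices $M_u$ and the distributions $\pi$ for $\nu$ and for the fewer than $2^{t+1}$ laws $\mu_y$. Implementing each random choice to precision $2^{-n}$ adds a negligible error, since $\log m=O(\log^2n)$.

An efficient distinguisher for part (a), composed with the simulator, is an efficient distinguisher for LPN. By Section 2.2, its advantage is negligible. ∎

### B.5 Proof of Part (b)

Form a graph $G'$ from $G$ by joining all vertices of $S$ and adding one isolated edge on two new examples $X,X'$. Its components have size at most $k$, so part (a) applies to $G'$ with no full labels.

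Given data on $G'$, guess the label of one vertex of $S$ by a fair coin and deduce the other labels on $S$. Skip this if $S$ is empty. Run the learner on the original design to obtain $\hat f$. Accept if $T(\hat f(X),\hat f(X'))$ equals the sufficient label of the new edge.

On null data, the acceptance probability is $1/2$. On true data, put $\rho=\mathbb E_X[\hat f(X)f_s(X)]$. Given $s$ and $\hat f$, the acceptance probability is $(1+\rho^2)/2$, which is never less than $1/2$.

The guess is correct with probability at least $1/2$, independently of $s$ and the data. So the advantage is at least $\mathbb E[\rho^2]/4$, where the expectation is over a run with correct labels. By part (a), this is negligible. The error of $\hat f$ is $(1-\rho)/2$, and $\mathbb E|\rho|\le(\mathbb E\rho^2)^{1/2}$ completes the proof. ∎

## Appendix C. Proofs of Corollaries 3 and 4

Theorem 2 holds for every sequence of designs. By choosing the worst design for each $m$, its bounds hold uniformly over designs of the permitted size and width. They therefore apply to random designs.

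**Proof of Corollary 3.** We use the theorem of Erdős and Rényi (1960) for a uniform graph on $N'$ vertices whose average degree tends to a constant $d'$. With probability $1-o(1)$, all components have size $O(\log N')$ if $d'<1$, and some component has size $\Omega(N')$ if $d'>1$.

For (a), let the input be $(Z,X)$, where $Z$ is uniform on $\{1,\dots,c/2\}$ and independent of $X$. Let the class be $(Z,f_s(X))$. Theorem 1(a) learns this task exactly.

Condition on all the $Z_i$. An edge between different values of $Z$ always has sufficient label $0$, so it can be deleted. Given their numbers of vertices and edges, the remaining $c/2$ graphs are uniform. Their average degrees tend in probability to $2d/c<1$. With probability $1-o(1)$, the remaining design therefore has width $O(m^{1-\varepsilon}\log m)\le k$. A correct prediction of the class includes a correct prediction of $f_s(X)$, so Theorem 2(b) gives the bound.

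For (b) with $c=2$ and $d>1$, the graph has a component of size $\Omega(N)$, which exceeds $m$. The set $S$ meets it with probability $1-o(1)$. Propagating labels gives the sample.

For $d>c$, condition on the labels. The edges within each class form a uniform graph whose average degree tends in probability to $d/c>1$. With probability $1-o(1)$, each class has a component of size $\Omega(N)$ that meets $S$. Propagating labels along edges with $T=1$ then identifies at least $m$ examples of each class. Their selection depends only on the labels and the design, so their inputs are independent draws from the class-conditional laws. Draw $m$ independent uniform classes and take an unused example of each drawn class. This is an i.i.d. sample. ∎

**Proof of Corollary 4.** For (a), first consider $Y_iY_j$. Add the edge $ij$, which at most doubles the width. On null data, its label is a fair bit independent of the original data. By Theorem 2(a), it is unpredictable on true data as well.

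Now let a predictor of $Y_i$ have correlation $\rho(s)$ with it, given $s$. Take two copies of the design with independent examples and the same secret, and join the two copies of vertex $i$. The product of the two predictions has correlation $\mathbb E[\rho(s)^2]$ with the product of the two labels. This is negligible by the previous paragraph, and hence so is $\mathbb E|\rho(s)|$.

For (b), pair the records at random within each batch. The two passes then contain two independent uniform perfect matchings. Follow the alternating cycle from vertex $1$. After it has visited $2j$ vertices, it closes with probability $1/(N-2j+1)$. So it has fewer than $m$ vertices with probability at most $m/(N-m)=o(1)$.

Take $m$ vertices of this cycle and run the algorithm of Theorem 1(a) for both choices of their common sign. With probability $1-o(1)$, one run returns $s$. By the proof of Theorem 1(b), except with probability $2^{n-N/2}$, no other secret is consistent with the first matching. The adversary thus identifies $s$ and evaluates $f_s$ on every record. ∎
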